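\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\QN}{\mathcal{Q}_N}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Di}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}

\title{How Many Evaluations Are Needed to Compute\\ All Inverses of a Stieltjes Transform?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

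\begin{abstract}
Let $G_\mu$ be the Stieltjes transform of a probability measure on $[-1,1]$ and fix a non-real $\zeta$. Chen and Olver bounded the number of solutions of $G_\mu(z)=\zeta$ by counting how often the density crosses the level $|\im\zeta|/\pi$. We show that the positions of these crossings govern the cost of finding the solutions. Given $2N$ crossing points, $O(N\log(N/\eps))$ evaluations of $G_\mu$ and $G_\mu'$ yield $N$ points which approximate all solutions to within $\eps$, with multiplicity; any remaining points lie within $\eps$ of $[-1,1]$. The measure need not be smooth, and the solutions may be arbitrarily close to each other and to the support. For each $N$ and small $\eps$, this is optimal in the worst case among deterministic algorithms, up to an absolute factor. If the crossing points are not given, the worst-case cost of finding the solutions with $|\im z|\geq\eps$ is of order $1/\eps$, even when $N=1$.
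\end{abstract}

\section{Introduction}
\label{section:introduction}

Let $\mu$ be a Borel probability measure with compact support, which after an affine change of variable we take to lie in $[-1,1]$. Its Stieltjes transform is
\begin{equation}
    G_\mu(z)=\int\frac{\dd\mu(x)}{z-x}.
\end{equation}
By the \textit{inverses} of a point $\zeta$ we mean the solutions of $G_\mu(z)=\zeta$, counted with multiplicity. For real $\zeta$ they are real and can be found by bisection in the gaps of the support. By symmetry we may therefore assume that $\zeta$ lies in the lower half-plane $\C^-$, so that its inverses lie in the upper half-plane $\C^+$.

The inverses define Voiculescu's $R$-transform~\cite{voiculescu}, on which the algorithms for free convolution of Olver and Nadakuditi~\cite{olvernadakuditi} and of Cortinovis and Ying~\cite{cortinovisying} are built. A single branch of such an inverse can be followed by Newton continuation, as in Chhaibi, Daouda and Kahn~\cite{lilypads}. Finding \textit{all} inverses is harder, and was taken up by Chen and Olver~\cite{chenolver}. They proved a \textit{horizontal line test}: under regularity assumptions on the density, if horizontal lines meet its graph at most $2N$ times, then there are at most $N$ inverses. They then used $N$ as the size of the Hankel pencil in a contour integral method~\cite{kravanja}.

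The difficulty that remains is at the support, across which $G_\mu$ need not continue analytically. A contour misses the inverses that lie between it and the support. Since $N$ is only an upper bound, finding fewer than $N$ inverses does not reveal whether any were missed. Moving the contour to within $\eps$ of the interior of the support is expensive, because the error bound for the quadrature then requires a number of nodes of order at least $1/\eps$. General subdivision methods such as~\cite{yap} also assume analyticity in a neighbourhood of the region searched.

Here we determine how many evaluations the problem requires. An \textit{evaluation} returns $G_\mu(v)$ and $G_\mu'(v)$ at one point $v\in\C^+$, which may depend on earlier answers. Suppose that $\mu$ crosses the level $|\im\zeta|/\pi$ at $2N$ points, in the sense of Definition~\ref{definition:crossing}, which allows atoms and singular parts. For fixed $\zeta$ we prove the following.
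\begin{itemize}
    \item If the crossing points are given, then $O(N\log(N/\eps))$ evaluations produce $N$ points such that each inverse is within $\eps$ of its own point, and the points left over are within $\eps$ of $[-1,1]$ (Theorem~\ref{theorem:main}). The constant does not depend on the measure. It suffices to know the data to $O(N\log(N/\eps))$ digits, and the remaining work is then polynomial in $N$ and $\log(1/\eps)$ (Theorem~\ref{theorem:precision}).
    \item For every $N$ and all $\eps<\eps_0(N)$, any deterministic algorithm needs at least an absolute constant times $N\log(1/\eps)$ evaluations in the worst case, even with exact data and unlimited arithmetic (Theorem~\ref{theorem:lower}).
    \item If the crossing points are not given, the worst-case deterministic cost of finding the inverses with imaginary part at least $\eps$ is of order $1/\eps$. Knowing that $N=1$ does not reduce it (Theorem~\ref{theorem:without}).
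\end{itemize}
Thus knowing where the horizontal line meets the density, rather than how often, reduces the cost exponentially.

The method starts by multiplying $G_\mu-\zeta$ by the polynomial that vanishes at the crossing points, a device familiar from Robertson's work on univalent functions~\cite{robertson}. The product factorises as $QP$, where $Q$ is a non-negative polynomial of degree $2N$ and $P$ has non-negative imaginary part. This is an instance of the factorisation of generalised Nevanlinna functions due to Derkach, Hassi and de Snoo~\cite{dhs} and Dijksma, Langer, Luger and Shondin~\cite{dlls}; for $N=1$ it has the form of the Berkson--Porta formula~\cite{berksonporta}. By Pick's theorem, the polynomials $Q$ compatible with finitely many evaluations form a convex set. The main new step is a rigidity theorem: $O(N)$ further evaluations halve the uncertainty in all $N$ roots at once, whatever the unknown factor $P$ may be.

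Section~\ref{section:preliminaries} collects the classical tools, and Section~\ref{section:factorisation} derives the factorisation. The rigidity theorem is proved in Section~\ref{section:rigidity} and turned into an algorithm in Section~\ref{section:computing}. Section~\ref{section:lower} contains the lower bounds.

\begin{remark}
The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We have not optimised them, and we report no numerical experiments.
\end{remark}

\section{Preliminaries}
\label{section:preliminaries}

A \textit{Pick function} is an analytic function on $\C^+$ with non-negative imaginary part; real constants are allowed. The next three lemmas are standard, see~\cite[Chapters I and II]{garnett}.

\begin{lemma}
\label{lemma:pick}
Let $P$ be a Pick function that is not identically zero. Then
\begin{itemize}
    \item $P$ has no zeros, $\arg P\in[0,\pi]$, and $-1/P$ is a Pick function.
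    \item $|P'(z)/P(z)|\leq 1/\im z$. In particular, $|P(x+\I y)|^{\pm1}=O(1/y)$ as $y\downarrow0$.
\end{itemize}
\end{lemma}

\begin{lemma}[Poisson--Jensen inequality]
\label{lemma:jensen}
Let $u=x+\I y$ and $0<s<y$. Let $u^*=\bar u+2\I s$, and let $\omega$ be the harmonic measure of the line $\im t=s$ seen from $u$. If $W$ is analytic and of polynomial growth on $\{\im z\geq s\}$ and vanishes on a finite set $V\subset\{\im z>s\}$, then
\begin{equation*}
    \log|W(u)|\leq\sum_{v\in V}\log\left|\frac{u-v}{u^*-v}\right|+\int\log|W|\dd\omega .
\end{equation*}
Moreover, for real $a$ and $b\geq0$,
\begin{equation}
\label{eq:poisson}
    \int\log\left((\re t-a)^2+b^2\right)\dd\omega(t)=\log\left((x-a)^2+(y-s+b)^2\right).
\end{equation}
\end{lemma}

\begin{lemma}[Maximal inequality]
\label{lemma:maximal}
Let $\nu$ be a finite positive measure on $\R$ and $t>0$. The set of $a$ such that $\nu([a-r,a+r])>tr$ for some $r>0$ has Lebesgue measure at most $4\nu(\R)/t$.
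\end{lemma}

We also need Pick's theorem with first derivatives.

\begin{theorem}[Pick's theorem, see~\cite{sarason}]
\label{theorem:pick}
Let $V\subset\C^+$ be finite. Prescribed numbers $K(v)$ and $K'(v)$, $v\in V$, are the values and derivatives of a Pick function if and only if the matrix
\begin{equation*}
    \left(\partial_v^a\,\partial_{\bar w}^b\,\frac{K(v)-\overline{K(w)}}{v-\bar w}\right),
    \qquad (v,a),(w,b)\in V\times\{0,1\},
\end{equation*}
is positive semidefinite.
\end{theorem}

\begin{definition}[Non-negative polynomials]
Let $\QN$ be the convex set of monic real polynomials of degree $2N$ that are non-negative on $\R$. Each $Q\in\QN$ can be written as
\begin{equation*}
    Q(z)=\prod_{k=1}^N(z-\tau_k)(z-\bar\tau_k),\qquad \im\tau_k\geq0.
\end{equation*}
We call $\tau_1,\dots,\tau_N$ the \textit{roots} of $Q$, and keep the word \textit{zeros} for the full list of $2N$ points. Two lists of $N$ points are \textit{$h$-close} if they can be ordered so that corresponding points are at most $h$ apart.
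\end{definition}

Finally, $J_+^{-1}(z)=z-\sqrt{z^2-1}$ is the inverse Joukowski map from the complement of $[-1,1]$ into the unit disc. It continues analytically from $\C^+$ to $|z|<1$ as the univalent function $z-\I\sqrt{1-z^2}$.

\section{A factorisation from the horizontal line test}
\label{section:factorisation}

From now on $\zeta\in\C^-$, and we write
\begin{equation*}
    \lambda=\frac{|\im\zeta|}{\pi},\qquad R=2+\frac1{|\zeta|}.
\end{equation*}

\begin{definition}[Crossing points]
\label{definition:crossing}
Let $N\geq1$. Points $-1\leq a_1\leq b_1<a_2\leq b_2<\dots<a_N\leq b_N\leq1$ are \textit{crossing points} of $\mu$ at level $\lambda$ if the signed measure $\mu-\lambda\dd x$ is non-negative on $\bigcup_j[a_j,b_j]$ and non-positive on the rest of $\R$. We then put
\begin{equation}
\label{eq:phi}
    S(z)=\prod_{j=1}^N(z-a_j)(z-b_j),\qquad \Phi(z)=S(z)\left(G_\mu(z)-\zeta\right).
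\end{equation}
\end{definition}

\begin{example}
Suppose that $\mu$ has a density $\rho$, continuous on $\R$, and that $\{\rho=\lambda\}$ has $M$ components. Choosing one point in each component across which $\rho-\lambda$ changes sign gives crossing points with $N\leq M/2$, the number that appears in~\cite{chenolver}. If there is no change of sign, any $a_1=b_1$ will do. A unimodal density has $N=1$ at every level, even if it is unbounded or discontinuous. Each atom costs at most one extra interval, with $a_j=b_j$. For instance, the Marchenko--Pastur laws have $N\leq2$.
\end{example}

Although the factorisation belongs to the theory of~\cite{dhs,dlls}, a direct proof is short.

\begin{theorem}[Factorisation]
\label{theorem:factorisation}
Let $\mu$ have $2N$ crossing points at level $\lambda$. There is exactly one $Q\in\QN$ such that $\Phi=QP$ with $P$ a Pick function. The roots of $Q$ in $\C^+$ are the inverses of $\zeta$, with multiplicity, and its other roots lie in $[-1,1]$. All roots have modulus at most $R-1$.
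\end{theorem}

\begin{proof}
The function $SG_\mu$ is a real polynomial plus the Stieltjes transform of the signed measure $S\mu$. For $0<\delta\leq1$, let $\varphi$ be a smooth probability density supported in $[-\delta,\delta]$ and put
\begin{equation*}
    \Phi_\delta(z)=\I\delta+\int\Phi(z-t)\varphi(t)\dd t .
\end{equation*}
By the Sokhotski--Plemelj formula, $\Phi_\delta$ is continuous up to $\R$, where
\begin{equation*}
    \im\Phi_\delta=\delta+\pi\,\varphi*\big(S\cdot(\lambda\dd x-\mu)\big)>0 .
\end{equation*}
Also $\Phi_\delta(z)=-\zeta z^{2N}(1+O(1/z))$ at infinity, uniformly in $\delta$. The argument of $\Phi_\delta$ therefore has no net change along $\R$, and changes by $2N\pi+o(1)$ along a large semicircle. So $\Phi_\delta$ has exactly $N$ zeros in $\C^+$, lying in a bounded set independent of $\delta$.

Let $Q_\delta\in\QN$ have these roots. Then $\Phi_\delta/Q_\delta$ is bounded and has positive imaginary part on $\R$, so it is a Pick function. Let $Q$ be a limit point of $Q_\delta$ as $\delta\to0$. The meromorphic function $P=\Phi/Q$ has non-negative imaginary part, so it has no poles and is a Pick function.

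By Lemma~\ref{lemma:pick}, $P$ has no zeros, which identifies the roots in $\C^+$. They satisfy $|z|\leq R-1$ because $|G_\mu(z)|\leq1/\mathrm{dist}(z,[-1,1])$. At a real root $x$ we have $\Phi(x+\I y)=O(y)$, which is impossible for $x\notin[-1,1]$.

If also $\Phi=Q_1P_1$, then $Q_1/Q=P/P_1$ has no zeros or poles in $\C^+$ and has a continuous argument in $[-\pi,\pi]$. This argument tends to $0$ at all but finitely many real points. It cannot then change by a non-zero multiple of $2\pi$ along a small semicircle, so $Q_1/Q$ has no real zeros or poles either. Hence $Q_1=Q$.
\end{proof}

In other words, $Q$ is the only element of $\QN$ for which $-Q/\Phi$ is a Pick function. This is a convex condition on $Q$. We next show that imposing it at a few points almost determines the roots.

\section{Rigidity of the roots under interpolation}
\label{section:rigidity}

\begin{definition}[Nodes]
\label{definition:nodes}
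Let $m\geq3$ be an integer, $h>0$ a \textit{scale}, and $z_1,\dots,z_N$ \textit{centres} in the closed upper half-plane. Consider the lattice points $p=h(a+\I b)$, where $a$ and $b\geq1$ are integers. For each pair $(k,p)$ with $|p-z_k|\leq8h$, choose $m$ points within $h/10$ of $p$, all chosen points being distinct. These are the \textit{nodes}. They form a set $V$ with $|V|\leq289\,mN$.
\end{definition}

Throughout this section $\Phi_0=Q_0P_0$ and $\Phi_1=Q_1P_1$, where $Q_0,Q_1\in\QN$ and $P_0,P_1$ are non-zero Pick functions. We assume that
\begin{equation}
\label{eq:hypothesis}
\begin{gathered}
    \text{the roots of $Q_0$, and those of $Q_1$, are $h$-close to the centres,}\\
    \Phi_0=\Phi_1\text{ and }\Phi_0'=\Phi_1'\text{ on }V.
\end{gathered}
\end{equation}
Our goal is to show that the two lists of roots are $h/4$-close when $m$ is a large absolute constant. Until $m$ is fixed, $C$ and $c$ do not depend on it. Replacing $Q_i(z)$ by $h^{-2N}Q_i(hz)$ and $P_i(z)$ by $P_i(hz)$, we may take $h=1$. Put
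\begin{equation*}
    X=\frac{\Phi_1}{\Phi_0},\qquad Y=\frac{Q_1}{Q_0},\qquad D=\frac{X'}{X},\qquad L=\frac{Y'}{Y}.
\end{equation*}
Let $\T$ be the list of the $4N$ zeros of $Q_0Q_1$. Four of them are attached to each centre: a root of $Q_0$, a root of $Q_1$, and their conjugates. Then
\begin{equation}
\label{eq:DL}
    L(z)=\sum_{\tau\in\T}\frac{\pm1}{z-\tau},\qquad |D(z)-L(z)|\leq\frac{2}{\im z},
\end{equation}
the inequality coming from Lemma~\ref{lemma:pick}. We begin with a bound on $D$ in which the Pick functions no longer appear.

\begin{lemma}
\label{lemma:theta}
Let $u=x+\I y\in\C^+\setminus\T$, $s=\frac12\min(y,1)$ and $u^*=\bar u+2\I s$. Define
\begin{equation*}
    \Lambda_\tau=1+\frac{5y(|\im\tau|+s)}{|u-\tau|^2},\qquad
    \Theta(u)=\frac{2y}{s}\prod_{\tau\in\T}\Lambda_\tau\prod_{v\in V}\left|\frac{u-v}{u^*-v}\right|.
\end{equation*}
Then $s|D(u)|\leq(3+s|D(u)|)\,\Theta(u)$. In particular, $s|D(u)|\leq6\Theta(u)$ if $\Theta(u)\leq\frac12$.
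\end{lemma}

\begin{proof}
The function
\begin{equation*}
    W=DQ_0Q_1=\frac{\Phi_1'\Phi_0-\Phi_1\Phi_0'}{P_0P_1}
\end{equation*}
is analytic in $\C^+$ and vanishes on $V$. By \eqref{eq:DL} it has polynomial growth on $\{\im z\geq s\}$. For $\im t=s$, comparing $L(t)$ with $L(u)$ in \eqref{eq:DL} gives
\begin{equation*}
    s|D(t)|\leq3+s|D(u)|+\frac{|t-u|}{s}\sum_{\tau\in\T}\frac{s}{|t-\tau|}\,\frac{s}{|u-\tau|}.
\end{equation*}
Now use $|t-u|\geq s$ and $1+\sum\alpha_\tau\gamma_\tau\leq\prod(1+\alpha_\tau^2)^{1/2}(1+\gamma_\tau^2)^{1/2}$, and multiply by $\prod|t-\tau|$. We obtain
\begin{equation}
\label{eq:online}
    s|W(t)|\leq(3+s|D(u)|)\frac{|t-u|}{s}\prod_{\tau\in\T}\left(|t-\tau|^2+s^2\right)^{1/2}\Lambda_\tau^{1/2}.
\end{equation}
By \eqref{eq:poisson}, $\int\log|t-u|\dd\omega\leq\log2y$ and
\begin{equation*}
    \int\log\left(|t-\tau|^2+s^2\right)\dd\omega\leq\log\left((x-\re\tau)^2+(y+|\im\tau|+s)^2\right)\leq\log\left(|u-\tau|^2\Lambda_\tau\right).
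\end{equation*}
The last step uses $(y+|\im\tau|+s)^2-(y-|\im\tau|)^2=(2y+s)(2|\im\tau|+s)$. All nodes have imaginary part greater than $s$, so Lemma~\ref{lemma:jensen} applies. Dividing its conclusion by $\prod|u-\tau|$ gives the result.
\end{proof}

The quantity $\Theta$ is large near $\T$. In the spirit of Cartan's lemma, we therefore build around each centre a grid that avoids $\T$. Write $z_k=x_k+\I y_k$, fix an index $j$, and set
\begin{equation*}
    d_k=|z_k-z_j|,\qquad \sigma_k=\frac{(1+y_j)(1+y_k)}{(1+d_k)^2},\qquad \beta=\sum_{k=1}^N\log(1+\sigma_k)\geq\log2 .
\end{equation*}
The number $\beta$ measures how crowded the centres look from $z_j$. Call an index $k$, and the four zeros attached to it, \textit{near} if $d_k\leq10$ and \textit{far} otherwise. If there are $n$ near indices, then
\begin{equation}
\label{eq:nbeta}
    n\log(2+y_j)\leq C\beta .
\end{equation}

Divide each of $[x_j-3,x_j+3]$ and $[\max(y_j-3,\frac1{20}),y_j+3]$ into intervals of length between $\frac1{40}$ and $\frac1{20}$. In each interval of the first kind choose an abscissa $a$ such that, with $\tau$ running over the near zeros,
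\begin{equation}
\label{eq:good}
    \#\{\tau:|\re\tau-a|\leq r\}\leq Cnr\quad\text{for all }r>0,\qquad
    \sum_\tau\frac{|\im\tau|}{|a-\tau|^2}\leq Cn .
\end{equation}
For large $C$ each condition fails only on a set of measure less than $\frac1{100}$. This follows from Lemma~\ref{lemma:maximal} for the first. For the second, the sum has integral at most $4\pi n$ over $a\in\R$. In each interval of the second kind choose an ordinate that satisfies the first condition with $\im\tau$ in place of $\re\tau$.

The corresponding vertical and horizontal lines cut out closed rectangles, which we call \textit{cells}. If $y_j\leq3$, the rectangles between the lowest horizontal line and $\R$ also count as cells. The cells have sides at most $\frac1{10}$, and they cover the part of the closed upper half-plane within distance $2$ of $z_j$. The \textit{grid} $\Gr_j$ is the union of their sides, omitting the sides that run along $\R$.

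If $u\in\Gr_j$, the $l$-th closest near zero is at distance at least $cl/n$ from $u$. A zero attached to a far index $k$ is at distance at least $d_k-6\geq c(1+d_k)$. Hence the grid avoids $\T$, and for all $t>0$,
\begin{equation}
\label{eq:nearsums}
    \sum_{\tau\text{ near}}\log\left(1+\frac{t^2}{|u-\tau|^2}\right)\leq Cnt,\qquad
    \sum_{\tau\in\T}\frac1{|u-\tau|^2}\leq Cn^2+C\beta\leq C\beta^2 .
\end{equation}

\begin{lemma}
\label{lemma:grid}
For $u\in\Gr_j\cap\C^+$ and $s$ as in Lemma~\ref{lemma:theta}, $\log\Theta(u)\leq C+(C-cm)s\beta$.
\end{lemma}

\begin{proof}
Let $u=x+\I y$. Since $|y-y_j|\leq3$, the height $y$ is comparable to $s(1+y_j)$. Also, for any fixed $C$, the quantities $\log(1+C^{\pm1}s\sigma_k)$ are comparable to $s\log(1+\sigma_k)$. This is clear if $s=\frac12$; otherwise $y_j\leq4$ and so $\sigma_k\leq25$. We take the factors of $\Theta$ in turn.

\textit{Nodes.} Each $z_k$ has a lattice point $p$ within distance $\sqrt2$. The $m$ nodes $v$ chosen for $(k,p)$ satisfy $\im v-s\geq c(1+y_k)$ and $|u-v|\leq C(1+d_k)$, so
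\begin{equation*}
    \left|\frac{u^*-v}{u-v}\right|^2=1+\frac{4(y-s)(\im v-s)}{|u-v|^2}\geq1+cs\sigma_k .
\end{equation*}
These $mN$ nodes contribute at most $-cms\beta$ to $\log\Theta$. The other nodes contribute negative terms.

\textit{Far zeros.} Here $\Lambda_\tau\leq1+Cs\sigma_k$, so they contribute at most $Cs\beta$.

\textit{Near zeros.} If $y\geq\frac1{20}$, then $\Lambda_\tau\leq C(1+y_j)^2(1+|u-\tau|^{-2})$. By \eqref{eq:nbeta} and \eqref{eq:nearsums} the contribution is at most $C\beta\leq Cs\beta$. If $y<\frac1{20}$, then $x$ is one of the abscissae $a$. Zeros with $|\im\tau|\leq2y$ have $\Lambda_\tau\leq1+13y^2/|u-\tau|^2$. The others have $|u-\tau|\geq|a-\tau|/2$, and hence $\log\Lambda_\tau\leq40y|\im\tau|/|a-\tau|^2$. By \eqref{eq:nearsums} and \eqref{eq:good} the total is at most $Cny\leq Cs\beta$.

Finally, $\log(2y/s)$ equals $\log4$ if $y\leq1$, and is at most $C\beta\leq Cs\beta$ otherwise.
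\end{proof}

This makes $D$ small down to heights of order $1/\beta$. Below that height, $Y$ has too little room to turn away from the positive values it takes on $\R$.

\begin{lemma}
\label{lemma:halfplane}
There is an absolute constant $m$ such that, at every point of $\Gr_j$, either $\re Y>0$, or the point lies in $\C^+$ and $\re X>0$.
\end{lemma}

\begin{proof}
Let $0<\delta\leq\frac1{40}$, and let $\Gr_j^+$ be the part of the grid at height at least $\delta/\beta$. It is connected and contains all the horizontal segments. On it $s\beta\geq\delta/2$. For $m$ large in terms of $\delta$, Lemmas~\ref{lemma:theta} and~\ref{lemma:grid} therefore give $s|D|\leq Ce^{-cms\beta}\leq1$ on $\Gr_j^+$. The grid consists of boundedly many segments of bounded length, so after increasing $m$,
\begin{equation}
\label{eq:variation}
    \int_{\Gr_j^+}|D(u)|\,|\mathrm{d}u|\leq Ce^{-cm}+C\int_\delta^\infty e^{-cmt}\frac{\dd t}{t}\leq\frac1{100}.
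\end{equation}

The rest of the grid consists of the segments from $a$ to $a+\I\delta/\beta$, which are present when $y_j\leq3$. At the point $a+\I/(2\beta)$ of $\Gr_j^+$ we have $|L|\leq8\beta$, by \eqref{eq:DL} and $s|D|\leq1$. By \eqref{eq:nearsums}, $|L'|\leq C\beta^2$ on the grid. So $|L|\leq C_0\beta$ below that point, where $C_0$ depends on neither $\delta$ nor $m$. Fix $\delta=\min(\frac1{40},1/C_0)$, and then fix $m$. Since $Y(a)>0$, we have $|\arg Y|\leq1$ on these segments.

It remains to treat $\Gr_j^+$. By \eqref{eq:variation} there is a constant $X_0$ with $|X-X_0|\leq|X_0|/50$ there. Let $\gamma$ be the rectangle formed by the outermost chosen lines, and let $n_1\geq1$ be the number of $k$ with $d_k\leq6$. Inside $\gamma$, the polynomial $Q_0$ has at most $n_1$ zeros. The analytic function
\begin{equation*}
    (X-1)Q_0=\frac{\Phi_1-\Phi_0}{P_0}
\end{equation*}
has at least $mn_1$ zeros there, namely the nodes around a lattice point within $\sqrt2$ of $z_j$. If $|X_0-1|>|X_0|/50$, then by Rouch\'e's theorem it would have as many zeros as $(X_0-1)Q_0$, a contradiction. Hence $|X-1|<\frac1{10}$ on $\Gr_j^+$.
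\end{proof}

We keep this value of $m$ for the rest of the paper, and return to a general scale $h$.

\begin{theorem}[Rigidity of the roots]
\label{theorem:rigidity}
Under the assumptions \eqref{eq:hypothesis}, the roots of $Q_0$ and $Q_1$ are $h/4$-close.
\end{theorem}

\begin{proof}
Take $h=1$. In the closed upper half-plane with $\T$ removed, define
\begin{equation*}
    \vartheta=\operatorname{Arg}Y\ \text{ where }\re Y>0,\qquad
    \vartheta=\operatorname{Arg}X+\arg P_0-\arg P_1\ \text{ where }\im z>0\text{ and }\re X>0 .
\end{equation*}
Both are arguments of $Y$. The first has modulus less than $\pi/2$ and the second less than $3\pi/2$, so they agree where both are defined. As $\vartheta=0$ on $\R$, we can extend it by $\vartheta(\bar z)=-\vartheta(z)$. By Lemma~\ref{lemma:halfplane}, $\vartheta$ is a single continuous branch of $\arg Y$ on all the grids $\Gr_j$ and their mirror images.

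List the cells of all the grids as $U_1,U_2,\dots$, and let $U_i'=U_i\setminus\bigcup_{l<i}U_l$. These disjoint sets contain all the roots and have diameter less than $\frac14$. The union of $U_i'$ with its mirror image is a polygonal set whose boundary lies in the grids and their mirror images. By the argument principle it contains equally many zeros of $Q_0$ and $Q_1$. These two numbers are twice the numbers of roots in $U_i'$. We can therefore match the roots within each $U_i'$.
\end{proof}

\section{Computing all inverses}
\label{section:computing}

\subsection{The algorithm and its convergence}

Once the crossing points are known, one evaluation gives $\Phi(v)$ and $\Phi'(v)$ through \eqref{eq:phi}.

\begin{definition}[Consistent polynomial]
A polynomial $Q_1\in\QN$ is \textit{consistent} on a finite set $V\subset\C^+$ if there is a Pick function $K$ with
\begin{equation}
\label{eq:consistent}
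    (Q_1+K\Phi)(v)=(Q_1+K\Phi)'(v)=0\qquad\text{for all }v\in V .
\end{equation}
\end{definition}

The polynomial $Q$ of Theorem~\ref{theorem:factorisation} is consistent on every set, with $K=-1/P$. Finding a consistent polynomial is a semidefinite feasibility problem. Indeed, \eqref{eq:consistent} is linear in $Q_1$ and the unknowns $K(v),K'(v)$, which are subject only to Theorem~\ref{theorem:pick}. Non-negativity means that $Q_1(x)=\sum_{a,b=0}^NM_{ab}x^{a+b}$ for a real positive semidefinite matrix $M$.

Choose a power of two $h_0\in[4NR,16NR]$. Starting with $h=h_0$ and $z_1=\dots=z_N=0$, repeat the following round while $h>\eps$.
\begin{enumerate}
    \item Evaluate at the nodes of Definition~\ref{definition:nodes} for the current centres and scale.
    \item Find any $Q_1(z)=\sum_lq_lz^{2N-l}\in\QN$ with $|q_l|\leq(h_0/2)^l$ that is consistent on all nodes used so far.
    \item Compute points of the closed upper half-plane that are $h/4$-close to the roots of $Q_1$. Take them as the new centres, and halve $h$.
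\end{enumerate}
The output is the final list of centres.

\begin{theorem}[Computing all inverses]
\label{theorem:main}
Let $\mu$ be a probability measure on $[-1,1]$, $\zeta\in\C^-$ and $0<\eps\leq1$. Suppose that $2N$ crossing points of $\mu$ at level $|\im\zeta|/\pi$ are given. Then the algorithm makes at most
\begin{equation*}
    CN\log\frac{N(2+1/|\zeta|)}{\eps}
\end{equation*}
evaluations, and its output is $\eps$-close to the roots of $Q$. In particular, the inverses of $\zeta$, listed with multiplicity, are matched with distinct entries of the output at distance at most $\eps$. The unmatched entries lie within $\eps$ of $[-1,1]$.
\end{theorem}

\begin{proof}
Let $\K$ be the set of all polynomials that satisfy the constraints of step 2 for the nodes used so far. It shrinks from round to round. It always contains $Q$, whose coefficients satisfy $|q_l|\leq(2N(R-1))^l$. We claim that at the start of each round, and at the end, the roots of every element of $\K$ are $h$-close to the centres.

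Initially this holds because the coefficient bounds exclude zeros with $|z|\geq h_0$. Suppose it holds at the start of a round, and let $Q_0,Q_1\in\K$ after step 1, with Pick functions $K_0,K_1$. Neither $K_i$ vanishes identically, as there are more than $N$ nodes. So $P_i=-1/K_i$ is a Pick function, and $Q_iP_i-\Phi=P_i(Q_i+K_i\Phi)$ vanishes to second order at the nodes. Thus \eqref{eq:hypothesis} holds. By Theorem~\ref{theorem:rigidity}, the roots of any two elements of $\K$ are $h/4$-close. They are therefore all $h/2$-close to the new centres, which proves the claim.

There are $\lceil\log_2(h_0/\eps)\rceil$ rounds, each with at most $289\,mN$ evaluations. The last assertions follow from Theorem~\ref{theorem:factorisation}.
\end{proof}

\begin{remark}
The proof uses only the factorisation and the bound on the roots. The same algorithm therefore finds the roots of $Q$ from evaluations of any function $QP$, where $Q\in\QN$ has roots of modulus at most $R-1$ and $P$ is a non-zero Pick function.
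\end{remark}

\subsection{Finite precision}

In practice neither the evaluations nor the crossing points are exact. For a piecewise monotone density, for example, the crossing points would be found by bisection.

\begin{theorem}[Finite precision]
\label{theorem:precision}
In the setting of Theorem~\ref{theorem:main}, put $H=N(2+|\zeta|+1/|\zeta|)/\eps$. Suppose that $\zeta$, the crossing points and the evaluations are supplied with absolute error at most $H^{-CN}$, for a sufficiently large absolute constant $C$. Then the same conclusion can be reached with the same number of evaluations, and with a number of bit operations polynomial in $N$ and $\log H$.
\end{theorem}

\begin{proof}
Choose the nodes with dyadic coordinates of $O(\log H)$ bits. Their mutual distances and imaginary parts are then at least $H^{-C}$, and their moduli are at most $H^C$. By Lemma~\ref{lemma:pick}, the modulus of a non-zero Pick function varies by a factor of at most $H^C$ over the nodes and the point $2\I R$. At that point $|G_\mu|\leq|\zeta|/2$. So $K=-Q/\Phi$ and $K'$ are bounded by $\frac12H^{C_1N}$ at the nodes, for an absolute $C_1$.

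Add the constraints $|K(v)|,|K'(v)|,|M_{ab}|\leq H^{C_1N}$ to step 2, enlarging $C_1$ if necessary. Impose \eqref{eq:consistent}, with the supplied data, only up to a tolerance $\eta=H^{-C_2N}$. The constants $C$ below do not depend on $C_2$, which we take large. If the data are accurate enough, the true pair meets the tolerance $\eta/2$, and every feasible pair satisfies \eqref{eq:consistent} for the true $\Phi$ up to $2\eta$.

We check that Theorem~\ref{theorem:rigidity} still applies to two feasible pairs $(Q_i,K_i)$. Some node is at distance at least $H^{-C}$ from all zeros of $Q_i$, and $|\Phi|\leq H^{CN}$ there. Hence $|K_i|\geq H^{-CN}$ at that node, and so at all of them. With $\Phi_i=-Q_i/K_i$, it follows that $W$ and $(X-1)Q_0$ have modulus at most $\eta H^{CN}$ on the nodes $V$ of the current round. This remains so after rescaling to $h=1$. Interpolate each of these two functions $f$ by
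\begin{equation*}
    E_f(z)=\sum_{v\in V}f(v)\prod_{w\in V\setminus\{v\}}\frac{(z-w)(v-\bar w)}{(z-\bar w)(v-w)},
    \qquad |E_f|\leq\eta H^{CN}\text{ on }\C^+ ,
\end{equation*}
and use $f-E_f$ in place of $f$ in Section~\ref{section:rigidity}.

Lemma~\ref{lemma:theta} is needed only where $s\geq\delta/(2\beta)\geq H^{-C}$. The right side of \eqref{eq:online} is at least $s^{4N}$, so subtracting $E_W$ at most doubles it. On the grids, $|Q_0|$ and $|Q_1|$ are at least $(c/N)^{2N}$. We obtain
\begin{equation*}
    s|D|\leq2(3+s|D|)\Theta+\eta H^{CN},
\end{equation*}
which gives $s|D|\leq1$ and \eqref{eq:variation} as before, once $m$ and then $C_2$ are large enough. We may assume that this $m$ was used throughout. Rouch\'e's theorem now gives $|X_0-1|\leq|X_0|/50+\eta H^{CN}$, and still $|X-1|<\frac1{10}$. The rest of the argument is unchanged.

Finally, the relaxed feasible set has polynomial dimension, is bounded, and contains a ball of radius $2^{-\mathrm{poly}(N,\log H)}$. To find its centre, start from the true $K$ and from $M=\re(\mathbf{p}\mathbf{p}^*)$, where $\mathbf{p}$ is the coefficient vector of $\prod(z-\tau_k)$. Add $\I t$ to $K$ and $t\,\mathrm{diag}(1,\dots,1,0)$ to $M$, where $t=\eta H^{-CN}$. The least eigenvalue of $M$ becomes at least $tH^{-CN}$. The Pick matrix gains $t$ times a positive definite matrix with rational entries of polynomial bit size, whose least eigenvalue is at least $2^{-\mathrm{poly}(N,\log H)}$. So the ellipsoid method performs step 2 in polynomial time~\cite{gls}. Step 3 is root finding for a rational polynomial, which also takes polynomial time~\cite{pan}.
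\end{proof}

\section{Lower bounds}
\label{section:lower}

Both lower bounds follow the adversary principle of information-based complexity~\cite{tww}: we change the measure without changing any answer already given.

\subsection{Optimality when the crossing points are given}

One might hope to beat Theorem~\ref{theorem:main} by using a method of higher order. In the worst case this is impossible.

\begin{theorem}[Lower bound with crossing points]
\label{theorem:lower}
Let $N\geq1$ and $\zeta=-3\pi\I/4$. There are points $a_1<b_1<\dots<a_N<b_N$ and a number $\eps_0(N)>0$ such that the following holds for $\eps<\eps_0(N)$. Suppose that a deterministic algorithm returns $N$ points for every probability measure on $[-1,1]$ with these crossing points at level $\frac34$, and that each inverse with imaginary part at least $\eps$ is within $\eps$ of one of them. Then on some such measure it makes more than $cN\log(1/\eps)$ evaluations.
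\end{theorem}

\begin{proof}
Suppose that it never makes more than $c_0N\log(1/\eps)$ evaluations. Below, $\delta$ is a small absolute constant, $c_0$ is chosen in terms of $\delta$, and the constants $C$ depend on neither.

\textit{The initial measure.} The density $\frac38(1+x^2)$ on $[-1,1]$ has Stieltjes transform
\begin{equation*}
    G_1(z)=\frac38\left((1+z^2)\log\frac{z+1}{z-1}-2z\right)=-\frac{3\pi\I}{8}(1+z^2)+O(z^3)\qquad(z\to0,\ z\in\C^+).
\end{equation*}
Let $F(z)=2z-\kappa\sum_{l=1}^{N-1}(z-p_l)^{-1}$, with distinct $p_l\in(-\frac12,\frac12)$. For small $\kappa>0$, the set $\{x\in\R:|F(x)|\leq1\}$ consists of $N$ intervals $[a_k,b_k]\subset[-1,1]$, each containing one zero $\xi_k^0$ of $F$. The function $G=2G_1\circ F$ maps $\C^+$ to $\C^-$, has bounded imaginary part, and behaves like $1/z$ at infinity. It is thus the Stieltjes transform of the probability density equal to $\frac34(1+F^2)$ on these intervals and to $0$ elsewhere.

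We shall modify $G$ repeatedly. For each $k$ we keep a real point $\xi_k$ and a length $\ell_k$, initially $\xi_k^0$ and $\sqrt\eps$, such that the continuation of $G$ from $\C^+$ satisfies
\begin{equation}
\label{eq:invariant}
    G(z)-\zeta=\alpha_k(z-\xi_k)^2(1+e_k(z)),\qquad|e_k|\leq\delta\quad\text{on }\Di_k=\{|z-\xi_k|\leq\ell_k/2\}.
\end{equation}
Here $\alpha_k=\zeta F'(\xi_k^0)^2$ lies on the negative imaginary axis. Fix $r=r(N)$, much smaller than $1/N$ times the distances between the $\xi_k^0$, such that $I_k=[\xi_k^0-r,\xi_k^0+r]\subset(a_k,b_k)$ and initially $|e_k|\leq\delta/2$ for $|z-\xi_k^0|\leq r$.

\textit{The strategy.} A \textit{move} with index $k$ and target $\tau$, where $|\tau-\xi_k|\leq\delta\ell_k$, replaces $(z-\xi_k)^2$ in \eqref{eq:invariant} by $q(z)=(z-\tau)(z-\bar\tau)$ and preserves all earlier answers. Suppose the algorithm asks for a point $v$. If $|v-\xi_k^0|<r$ for some $k$, we move to whichever of $\xi_k\pm\delta\ell_k$ is further from $v$. This point becomes the new $\xi_k$, and $\ell_k$ is multiplied by $\delta^2$. In every case we then answer using the current $G$.

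If the length was $\ell$ before this move, then $v$ stays at distance at least $\delta\ell/2$ from all later positions of $\xi_k$. Points that caused no move with index $k$ stay at distance at least $r/2$. Summing over the points answered so far, we have for small $\eps$
\begin{equation}
\label{eq:sparse}
    \sum_v\frac{\ell_k}{\min(|v-\xi_k|,r)}\leq4\delta+\frac{2\sqrt\eps}{r}\,c_0N\log\frac1\eps\leq5\delta .
\end{equation}

\textit{Making a move.} Put $w(z)=J_+^{-1}((z-\xi_k^0)/r)$ and $\phi(z)=J_+^{-1}((z-\xi_k)/\ell_k)$. Define
\begin{equation}
\label{eq:blaschke}
    B=\prod_v\frac{(w-w(v))(w-\overline{w(v)})}{(1-\overline{w(v)}w)(1-w(v)w)},\qquad
    A=B^2\phi^2\prod_{l\neq k}\left(\frac{z-\xi_l}{\xi_k-\xi_l}\,w\right)^2 .
\end{equation}
The function $A$ is analytic off $I_k$, commutes with conjugation and is $O(z^{-2})$ at infinity. It vanishes to second order at every $v$ and at every $\xi_l$ with $l\neq k$. By the choice of $r$ and the maximum principle, $|A|\leq2$.

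Its continuation from $\C^+$ to $\Di_k$ satisfies $1/C\leq|A|\leq C$. To see this, note that $w(\Di_k)$ lies within $C\ell_k/r$ of the point $w(\xi_k)$ on the unit circle, where each factor of $B$ has modulus one. The zeros and poles of the factor belonging to $v$ are at distance at least $c\min(|v-\xi_k|/r,1)$ from that point. So \eqref{eq:sparse} bounds $|\log|B||$. The other factors of $A$ are bounded above and below for small $\eps$.

By \eqref{eq:invariant}, $T=\alpha_kq-(G-\zeta)$ satisfies $|T|\leq C|\alpha_k|\delta\ell_k^2$ on $\Di_k$. Regard $T/A$ as a function of $\phi$ in a fixed neighbourhood of $-\I$, and extend it by conjugate symmetry to a neighbourhood of $\I$. Let $p$ be its Hermite interpolant, of degree at most $5$, at the continued values $\phi(\tau),\phi(\bar\tau),\phi(\re\tau)$ and their three conjugates. Then $p$ is real, and Hermite's integral formula bounds its coefficients by $C|\alpha_k|\delta\ell_k^2$. We replace $G$ by $G+\Delta$, where
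\begin{equation}
\label{eq:delta}
    \Delta=A\,p(\phi),\qquad|\Delta|\leq C|\alpha_k|\delta\ell_k^2\quad\text{off $I_k$, and after continuation on $\Di_k$.}
\end{equation}
This adds to the density a bounded real function supported on $I_k$ with integral zero, and changes no earlier answer.

The difference $\Delta-T$ is divisible by $q(z)(z-\re\tau)$. By the maximum principle, the new function satisfies
\begin{equation}
\label{eq:after}
    G-\zeta=\alpha_kq\,(1+e),\qquad|e(z)|\leq C\delta\,|z-\re\tau|/\ell_k\quad\text{on the old disc }\Di_k .
\end{equation}
For a real target this gives $|e|\leq C\delta^3\leq\delta/2$ on the new disc. Since $\Delta$ has a double zero at $\xi_l$ for $l\neq k$, it changes $e_l$ by at most $C(N)\ell_k^2$. These changes add up to at most $C(N)\eps\leq\delta/2$ over all moves. Hence \eqref{eq:invariant} persists.

\textit{The crossing points do not change.} Fix $x\in I_k$. Consider the last move with index $k$ whose old disc contained $x$, or the initial state if there is none. Just afterwards, $-\im(G(x)-\zeta)\geq(1-C\delta)|\alpha_k|q(x)$, where $q$ is the quadratic then in place. If further moves with index $k$ follow, then $q(x)\geq\ell^2/4$, where $\ell$ is the length at that time. By \eqref{eq:delta} these moves change $G(x)$ by at most $C|\alpha_k|\delta\ell^2$ in total. Moves with other indices are real at $x$. For small $\delta$ the density therefore stays at least $\frac34$ on each $I_k$, and elsewhere it is unchanged.

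\textit{The last move.} When the algorithm stops, some index $k$ has had at most $c_0\log(1/\eps)$ moves. If $c_0\log(\delta^{-2})\leq\frac14$, then $\ell_k\geq\eps^{3/4}$. The targets with $\im\tau\geq\delta\ell_k/2>\eps$ fill an area of at least $c\delta^2\eps^{3/2}>N\pi\eps^2$. One of them is thus further than $\eps$ from every output point. A last move makes it an inverse without changing any answer, and the algorithm fails on the resulting measure.
\end{proof}

\begin{remark}
For the initial measure, Lemma~\ref{lemma:pick} shows that each double zero $\xi_k^0$ is a root of $Q$, so $\zeta$ has no inverses. Given any finite set of evaluations, one move with small enough $\ell_k$ creates an inverse and preserves them all. So finitely many evaluations cannot always decide whether a root of $Q$ is real. This is why Theorem~\ref{theorem:main} allows unmatched points near $[-1,1]$.
\end{remark}

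\subsection{The cost when the crossing points are not given}

A general measure can have infinitely many inverses, so we ask for less. Call a finite set an \textit{$\eps$-approximation} if each of its points is within $\eps$ of an inverse, and each inverse with imaginary part at least $\eps$ is within $\eps$ of one of its points.

\begin{theorem}[Cost without crossing points]
\label{theorem:without}
Let $0<\eps\leq1$.
\begin{itemize}
    \item For every probability measure on $[-1,1]$ and every $\zeta\in\C^-$, an $\eps$-approximation can be found with $C(2+1/|\zeta|)/\eps$ evaluations.
    \item For $\zeta=-\pi\I$, every deterministic algorithm needs at least $c/\eps-1$ evaluations in the worst case. This holds even if the measure is known to have crossing points with $N=1$, at positions that are not given.
\end{itemize}
\end{theorem}

\begin{proof}
\textit{Upper bound.} The function $f=(G_\mu-\zeta)/(G_\mu-\bar\zeta)$ vanishes exactly at the inverses. It satisfies $|f|\leq1$ on $\C^+$ and $|f(2\I R)|\geq\frac13$. Cover $\{|z|\leq R,\ \im z\geq\eps\}$ by rows of discs $\Di$ of radius $y/20$, centred at heights $y=1.01^i\eps\leq R$ and spaced $y/100$ apart. Put $\nu_\Di=1-\log\max_\Di|f|$. Lemma~\ref{lemma:jensen} at the point $2\I R$ gives $\int_{-2R}^{2R}-\log|f(x+\I y)|\dd x\leq CR$. So $\sum\nu_\Di\leq CR/y$ in each row.

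Split off the Blaschke product of $f$ in the concentric disc $20\Di$. There are at most $C\nu_\Di$ zeros in $3\Di$, and Harnack's inequality controls the remaining factors. At points of $\Di$ at distance at least $\eps$ from all zeros, this gives
\begin{equation}
\label{eq:threshold}
    |f|\geq\exp\left(-C\nu_\Di\log(2+y/\eps)\right).
\end{equation}
The polynomial $p_n$ interpolating $f$ at $n$ points of $\Di$ satisfies $|f-p_n|\leq2^{-n}$ on $\Di$. Add points until $\max_\Di|p_n|\geq2^{1-n}$. This takes at most $C\nu_\Di$ points and determines $\nu_\Di$ up to an additive constant. We then know a valid lower bound $\theta$ of the form \eqref{eq:threshold}.

Continue until $2^{-n}\leq\theta/3$. The set $\{z\in\Di:|p_n(z)|\leq\theta/2\}$ contains all zeros in $\Di$, and each of its points is within $\eps$ of a zero. Output a finite $\eps$-net of it. The total number of evaluations is at most $\sum_yC(R/y)\log(2+y/\eps)\leq CR/\eps$.

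\textit{Lower bound.} Answer with the transform $G_0(z)=\frac12\log\frac{z+1}{z-1}$ of the uniform law. Since $|\im G_0|<\pi/2$, there are no inverses, and the algorithm must return the empty set, say after $n$ evaluations. Form $B$ as in \eqref{eq:blaschke}, now with $w=J_+^{-1}(z)$.

On the upper side of $[-1,1]$, the function $B^2w$ has modulus one, and its argument is monotone with variation at most $2\pi(4n+1)$. By Lemma~\ref{lemma:maximal} there is $\xi\in[-\frac12,\frac12]$ such that its values at $x$ and $\xi$ differ by at most $C(n+1)|x-\xi|$ for all $x$. As $|\im w(\xi)|\geq\sqrt3/2$, there is a real linear polynomial $p$, with bounded coefficients, such that $A=B^2w\,p(w)$ equals $1$ at $\xi$ on both sides. By the maximum principle, $E=(A-1)/(z-\xi)$ satisfies $|E|\leq C_3(n+1)$ off $[-1,1]$, with $C_3\geq1$. Let $\kappa=1/(10C_3(n+1))$ and
\begin{equation*}
    G=G_0+\frac{\kappa A}{z-\xi}=G_0+\kappa E+\frac{\kappa}{z-\xi}.
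\end{equation*}
This is the Stieltjes transform of a probability measure made up of an atom at $\xi$ and a density between $0.4$ and $0.6$ on $[-1,1]$. It has the crossing points $a_1=b_1=\xi$ at level $1$, and it gives the same $n$ answers.

The equation $G(z)=\zeta$ reads $z=\xi+\kappa/g(z)$, where $g=\zeta-G_0-\kappa E$. For $z\in\C^+$ with $|z-\xi|\leq\kappa$ we have $\im g\leq-1$ and $|g|\leq6$. So $\xi+\kappa/g$ maps the convex set $\{|z-\xi|\leq\kappa,\ \im z\geq\kappa/36\}$ into itself, and Brouwer's theorem gives an inverse there. The empty output is wrong unless $\kappa/36<\eps$, that is, unless $n+1>c/\eps$.
\end{proof}

\section{Conclusion}
\label{section:conclusion}

The horizontal line test does more than bound the number of inverses of a Stieltjes transform. When the $2N$ crossing points are given, it turns the search for all inverses of a non-real $\zeta$ into a convex problem. For fixed $\zeta$ and small $\eps$, the worst-case deterministic cost of that problem is of order $N\log(1/\eps)$ evaluations, with no assumption of smoothness or separation. Without the crossing points, finding the inverses at height at least $\eps$ costs of order $1/\eps$.

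Two practical questions remain open. The constant $m$ produced by the proof is large, and we do not know how few nodes per root would suffice in each round. We also do not know whether a different placement of the nodes would reduce the required precision from $O(N\log(N/\eps))$ to $O(\log(N/\eps))$ significant digits.

\end{document}
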